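# Automatic Approximation of Nonlinear Model Predictive Control with Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a nonlinear model predictive controller (MPC) must be solved offline before it can be replaced by an explicit controller of accuracy $\epsilon$. Available black-box guarantees assume a Lipschitz constant or a reproducing kernel Hilbert space (RKHS) norm, and the standard sample bound for $n$ states is $\mathcal O(\epsilon^{-n})$.

We prove that $\mathcal O(\log^{(n+1)^2}(1/\epsilon))$ samples suffice for every MPC with analytic problem data. The problem may be nonconvex and degenerate, and the MPC law may be discontinuous. The algorithm is deterministic and sees only solver outputs. Its controller is evaluated in polylogarithmic time and inherits the closed-loop guarantees of a robust MPC. No algorithm achieves $o(\log^n(1/\epsilon))$ for all such laws. For polynomial problem data, $\mathcal O(\log(1/\epsilon))$ samples suffice in every dimension, which is optimal.

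We also show that the kernel-based algorithm ALKIA-X fails to converge on a linear MPC, for every choice of its hyperparameters. Adaptive partitioning becomes reliable for all continuous laws with analytic data once a rejected sub-domain triggers tests of its neighbors.

## Notations

| Symbol | Meaning |
|---|---|
| $\mathcal X=[0,1]^n$ | domain |
| $f:\mathcal X\to[0,1]^{n_u}$ | ground truth |
| $h$, $N$ | approximating function, number of samples |
| $\Vert\cdot\Vert$, $\log$ | maximum norm, binary logarithm |
| $\Pi_D$ | real polynomials of degree at most $D$ in each variable |
| $\Vert P\Vert_1$ | sum of the absolute values of the coefficients of $P$ |
| $C,c$ | positive constants that may depend on $f$, but not on $\epsilon$ |

Cubes are closed and axis-parallel.

# 1 Introduction

This chapter states the question and places our answer in the literature.

## 1.1 Motivation

A robust MPC tolerates small errors, so an accurate explicit approximation can replace the online optimization [3]. Tokmak's thesis [1] and its journal version [2] automate this step. Their algorithm, ALKIA-X, samples the MPC as a black box, partitions the domain adaptively, and estimates local RKHS norms by extrapolation. In [1], it is shown to reach accuracy $\epsilon$ with $\mathcal O(\epsilon^{-n})$ samples, provided that the law is Lipschitz, lies in the RKHS, and has its norm overestimated by the extrapolation.

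These hypotheses concern the unknown law, and they often fail. Changes of the active set create kinks, degenerate constraints create root singularities, and competing local minima create jumps. What the designer does know is that the dynamics, costs and constraints are analytic. We ask what can be guaranteed from this knowledge alone, and at what cost.

Finitely many samples cannot locate a jump exactly. We therefore allow an error in the state as well as in the input.

**Definition 1.** A value $u$ is *$\epsilon$-accurate at $x$* if some $x'\in\mathcal X$ satisfies
$$\|x-x'\|\le\epsilon,\qquad \|u-f(x')\|\le\epsilon. \tag{1.1}$$
A function $h$ is *$\epsilon$-accurate* if $h(x)$ is $\epsilon$-accurate at every $x\in\mathcal X$.

This suffices for closed-loop guarantees (cf. Corollary 1). For continuous laws, it also yields the uniform error bound sought in [1] (cf. Remark 1).

## 1.2 Related Work

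**Approximate MPC.** Reference [3] validates a neural network statistically. Deterministic guarantees rest on Lipschitz bounds [5], [6] or RKHS norms [1], [2]. Recently, [4] gave sample-based norm estimation an asymptotic foundation for targets that are smoother than the RKHS. Network sizes sufficient for closed-loop guarantees are studied in [7]. For polynomial problems, [8] computes the law by symbolic elimination, which requires the model and does not extend to analytic data. We know of no earlier polylogarithmic sample bound that covers all MPC laws with analytic data.

**Adaptive sampling.** Locating singularities by bisection is classical, for univariate functions [9] and for sets bounded by one smooth graph [10]. In our setting, many boundaries may meet, touch, and form arbitrarily thin cusps. Guaranteed stopping rules exist for cones of univariate functions with controlled second derivatives [11]. Refining neighboring cells is common practice in mesh generation. Our contribution in Chapter 5 is a proof that such a rule finds every relevant feature.

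**Implicit approximation.** Describing a surface or a discontinuous function through one polynomial is the idea of approximate implicitization [12] and of the Christoffel–Darboux method [13], which works from moments. The dimension count that makes an auxiliary polynomial very small on an analytic set comes from Diophantine geometry [14]. Efficient parametrizations of known subanalytic sets are constructed in [15]. We use the dimension count to reconstruct an unknown set from queries.

## 1.3 Contributions

Our main result is Theorem 1: every bounded subanalytic function, continuous or not, can be approximated in the sense of (1.1) with polylogarithmic sample, memory and evaluation cost. This covers MPC laws without any constraint qualification or uniqueness assumption. Theorem 2 gives lower bounds.

Proposition 2 shows that ALKIA-X can accept a fixed error, however small the requested tolerance. Theorem 3 gives a partitioning scheme that is correct at all accuracies. Its cost is within a constant factor of the best localized approximation chosen with full knowledge of $f$.

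All thresholds on hyperparameters depend on $f$. This is unavoidable for a black box, since a narrow semialgebraic bump fits between any finite set of samples.

## 1.4 Outline

Chapter 2 collects the tools. Chapter 3 proves the main result, and Chapter 4 applies it to MPC. Chapter 5 treats adaptive partitioning, and Chapter 6 concludes.

# 2 Background on Tame Functions

A set is *tame* (globally subanalytic) if it can be defined from polynomials and from analytic functions restricted to compact boxes, using inequalities, Boolean operations, and quantifiers over real variables. The analytic functions must be analytic on a neighborhood of their box. If only polynomials occur, the set is *semialgebraic*. A function or a family of sets is tame if its graph is. We use the following published results.

**(T1) Cells [16].** A tame set is a finite union of connected analytic cylindrical cells, which can be chosen compatible with finitely many tame subsets. We have $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty tame $A$. Boundaries of tame sets have empty interior, and tame sets with empty interior are nowhere dense. A tame set of codimension at least two does not disconnect a ball. Tame families of nonempty sets admit tame selections. Continuous tame functions on $\mathcal X$ are Hölder continuous.

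**(T2) Covering [17].** For a tame family of subsets of $[0,1]^d$ with empty interior, there is a $C$ such that every member is covered by $Cr^{1-d}$ cubes of side $r$, for all $r\in(0,1]$.

**(T3) Uniformization [18, Theorem 0.1].** A compact tame set is the image of a compact real analytic manifold under an analytic map.

**(T4) Two-constants theorem [19].** Let $U\subset\mathbb C^l$ be a bounded domain, $V\subset U\cap\mathbb R^l$ nonempty and open in $\mathbb R^l$, and $V'\subset U$ compact. There is a $\theta>0$ such that $\sup_{V'}|G|\le(\sup_V|G|)^\theta$ for all holomorphic $G$ with $|G|\le1$ on $U$.

**(T5) Components [20].** Fix $d$. For $P\in\Pi_D$ with $D\ge1$, the set $\{z\in(0,1)^d:|P(z)|>\eta\}$ has $\mathcal O(D^d)$ connected components. For rational data, a point and a quantifier-free description of each component can be computed in time polynomial in $D$ and the bit size.

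# 3 Implicit Interpolation

In this chapter, we interpolate the boundary of the region below the graph of $f$. Kinks and jumps are parts of this boundary and need no separate treatment. Throughout, $f$ is tame and $d=n+1$.

## 3.1 Sampling Scheme

For $j=1,\dots,n_u$, let
$$A_j=\{(x,y)\in\mathcal X\times\mathbb R: y<f_j(x)\}.$$
Its boundary $\partial A_j$, taken relative to $\mathcal X\times\mathbb R$, lies in $[0,1]^d$. The scheme has integer hyperparameters $m\ge2$ and $b$, with
$$K=m^d,\qquad b\ge dK .$$

**Assumption 1.** Called at $x$, the solver returns a value $\tilde f(x)$ that is $2^{-b}$-accurate at $x$.

The noise-free evaluations of [1] satisfy this assumption. A *query* of $A_j$ at $(x,y)$ costs one sample and reports whether $y<\tilde f_j(x)$. Some point within $2^{-b}$ of $(x,y)$ has the reported membership. Hence, a query can be wrong only within distance $2^{-b}$ of $\partial A_j$.

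We query each $A_j$ on the grid $\{0,1/K,\dots,1\}^d$. Whenever the endpoints of a grid edge receive different answers, we bisect the edge $b$ times, always keeping a half with different answers at its ends. We then *record* one endpoint. The recorded point is within $2^{1-b}$ of $\partial A_j$.

By (T2), the number $T$ of recorded points is at most $CK^{d-1}$. Let $D$ be the least positive integer with $(D+1)^d>T$. Linear algebra gives a polynomial
$$P\in\Pi_D,\qquad \|P\|_1=1,\qquad P=0\text{ at all recorded points}. \tag{3.1}$$
Its degree is much smaller than the grid resolution:
$$D\le CK^{1-1/d}=CK/m. \tag{3.2}$$
By the normalization, $P$ is $dD$-Lipschitz on $[0,1]^d$, and $|P|\le2^{dD}$ on the complex polydisc of radius 2.

## 3.2 Guaranteed Bounds

We show that $P$ is extremely small on all of the relevant boundary, including parts that no sample has seen, and that it cannot be equally small on a whole cube. The second fact is elementary.

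**Lemma 1.** *Let $R\in\Pi_D$ be a polynomial in $l$ variables, and take a cube of side $s$ in $[0,1]^l$. One of the $(D+1)^l$ points $z$ of its uniform grid satisfies $|R(z)|\ge(s/11)^{lD}\|R\|_1$. The same holds for coefficients in a normed space.*

*Proof.* In one variable, the $i$-th Lagrange polynomial has coefficient norm at most $(2D/s)^D/(i!\,(D-i)!)$. These bounds sum to $(4D/s)^D/D!\le(11/s)^D$. Apply the triangle inequality to the tensor-product Lagrange formula. ∎

Define the *essential boundary*
$$\Sigma_j=(0,1)^d\cap\operatorname{cl}(\operatorname{int}A_j)\cap\operatorname{cl}(\operatorname{int}A_j^c)\subseteq\partial A_j .$$
The two closures cover the cube, because $\partial A_j$ is nowhere dense. A point of $(0,1)^d\setminus\Sigma_j$ thus belongs to exactly one of them. We give it the *label* 1 if it belongs to the first and 0 otherwise. Labels are locally constant, and off $\partial A_j$ they agree with membership in $A_j$.

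Call a point of $\Sigma_j$ *regular* if, near it, $\partial A_j$ is an analytic hypersurface with $A_j$ on one side and $A_j^c$ on the other.

**Lemma 2.** *The set $\Sigma_j$ is covered by the images of finitely many analytic maps $\varphi:\mathcal N\to\partial A_j$, where each $\mathcal N$ is a compact connected manifold and each image contains a regular point.*

*Proof.* Take a small ball around a point of $\Sigma_j$. Both labels occur in it, so $\Sigma_j$ disconnects the ball and has dimension $d-1$ there.

Decompose $\partial A_j$ into analytic cells compatible with $\Sigma_j$. By (T1), the ball contains a point of a $(d-1)$-dimensional cell of $\Sigma_j$ that lies in the closure of no other cell. Near this point, $\partial A_j$ is a hypersurface, and each side lies in $A_j$ or in $A_j^c$. Both occur, since the point belongs to $\Sigma_j$. Thus, regular points are dense in $\Sigma_j$.

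Apply (T3) to $\operatorname{cl}\Sigma_j$ and keep the connected components whose image contains a regular point. The union of these images is closed and contains all regular points. ∎

**Proposition 1.** *Let Assumption 1 hold. There are $c\in(0,1]$ and $m_1$, depending only on $f$, such that for $m\ge m_1$ every polynomial (3.1) satisfies*
$$|P|\le2^{-cK}\quad\text{on }\textstyle\bigcup_j\Sigma_j. \tag{3.3}$$
*If $f$ is semialgebraic, then also $|P|\le C_m2^{-b}$ on this set, where $C_m$ depends only on $f$ and $m$.*

*Proof.* It suffices to treat one map $\varphi:\mathcal N\to\partial A_j$ from Lemma 2. Fix a regular point in its image.

**Part 1: The samples find a fixed patch.** After permuting coordinates, $\partial A_j$ is a graph $z_d=\gamma(z')$ near the regular point, with $\gamma$ analytic. Choose a box $B\times I$ centered at this point and compactly contained in this neighborhood, with $\gamma(B)\subset\operatorname{int}I$. Take the side $\rho\le1$ of the cube $B$ so small that $z'\mapsto(z',\gamma(z'))$ extends holomorphically to the complex $2^{d+1}\rho$-neighborhood of $B$, with values in the polydisc of radius 2. These choices depend only on $f$.

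Let $z'\in B$ be a grid node. For large $m$, the grid points above $z'$ near the two ends of $I$ receive correct answers, and these answers differ. Some edge between them is therefore bisected. Since $\gamma$ is Lipschitz, the recorded point is within $C2^{-b}$ of $(z',\gamma(z'))$. Hence, $F(z')=P(z',\gamma(z'))$ satisfies
$$|F|\le CD2^{-b}\quad\text{at all grid nodes in }B. \tag{3.4}$$

**Part 2: Smallness on the patch.** Select $\nu=\lfloor\rho K\rfloor$ consecutive nodes per axis in $B$. For large $m$, their convex hull contains the concentric cube $B'$ of side $\rho/2$.

On the hull of $\nu$ equidistant nodes, univariate interpolation has norm at most $2^\nu$. By Cauchy's estimate, its remainder for $F$ in any one variable is at most
$$\rho^\nu\,2^{dD}(2^{d+1}\rho)^{-\nu}=2^{dD-(d+1)\nu}.$$
Interpolating one variable after the other and using (3.4) gives
$$\sup_{B'}|F|\le2^{(d-1)\nu}CD2^{-b}+d\,2^{dD-\nu}.$$
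Here $b\ge dK$, $\rho K-1\le\nu\le K$, and $D\le CK/m$. For large $m$, the right-hand side is at most $2^{-\rho K/2}$.

**Part 3: Propagation.** Cover $\mathcal N$ by finitely many coordinate balls such that $\varphi$ extends holomorphically to a complex neighborhood of each closed ball, with values in the polydisc of radius 2. The function $G=2^{-dD}P\circ\varphi$ is bounded by 1 on these neighborhoods.

By continuity, $\varphi$ maps a fixed nonempty open subset of $\mathcal N$ into the graph over $B'$. There, $|G|\le2^{-\rho K/2}$. Since $\mathcal N$ is connected, we can apply (T4) along chains of overlapping balls. This gives
$$\sup_{\mathcal N}|P\circ\varphi|\le2^{dD-\theta\rho K/2},$$
with $\theta>0$ depending only on $f$. By (3.2), the bound (3.3) follows for large $m$.

**Part 4: Semialgebraic ground truth.** Now the patch lies in the zero set of an irreducible polynomial $H$ of positive degree in $z_d$. Let $\bar D=\lceil CK/m\rceil$ be the bound from (3.2). Suppose that $R\in\Pi_{\bar D}$ vanishes at the exact points $(z',\gamma(z'))$ above the selected nodes.

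The resultant of $R$ and $H$ with respect to $z_d$ vanishes at these nodes. Its degree is at most $C\bar D$, which is less than $\nu$ for large $m$. So the resultant is zero, $H$ divides $R$, and $R$ vanishes on the patch. By the identity theorem, $R\circ\varphi=0$ on $\mathcal N$.

The space $\Pi_{\bar D}$ is finite-dimensional. Therefore, $\sup_{\mathcal N}|R\circ\varphi|\le C_m\max_{z'}|R(z',\gamma(z'))|$ for all $R\in\Pi_{\bar D}$, with the maximum over the selected nodes. Apply this to $P$ and use (3.4). ∎

## 3.3 Pseudo Algorithm

Once $P$ is known, it remains to find the labels of the regions where $P$ is not small. We take $\epsilon\le1/2$ to be a power of two.

**Algorithm 1** Implicit interpolation: offline learning

**Require:** solver, $\epsilon$, $m$, $b$

1. Sample as in Section 3.1 and compute a rational $P$ satisfying (3.1).
2. Set $\eta=(\epsilon/64)^{dD}$ and $w=\eta/(4dD)$.
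3. Compute the components of $\Omega=\{z\in(0,1)^d:|P(z)|>2\eta\}$.
4. For each component, pick a point $z$ in it and a rational cube $W\subset(0,1)^d$ of side $w$ whose points are all within $2w$ of $z$.
5. Divide each $W$ into $m^d$ equal cubes and query every $A_j$ at their centers. Store the majority answer as the $j$-th label of the component.

**Algorithm 2** Implicit interpolation: online evaluation

**Require:** $x\in\mathcal X$, output of Algorithm 1

1. Set $s=\epsilon/4$. Pick a rational cube of side $s$ in $(0,1)^n$ whose points are at distance less than $\epsilon$ from $x$.
2. Among its $(D+1)^n$ uniform grid points, pick $x^*$ maximizing $\|P(x^*,\cdot)\|_1$.
3. For each $j$, start with $[y_-,y_+]=[0,1]$. While $y_+-y_->3s$:
   - Among the $D+1$ uniform nodes of the central subinterval of length $s$, pick $y$ maximizing $|P(x^*,y)|$.
   - If the component containing $(x^*,y)$ has $j$-th label 1, set $y_-=y$. Otherwise, set $y_+=y$.
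4. Return $h_j(x)=(y_-+y_+)/2$ for each $j$.

## 3.4 Theoretical Analysis

**Theorem 1.** *Let $f:\mathcal X\to[0,1]^{n_u}$ be tame and let Assumption 1 hold. There is an $m_0$, depending only on $f$, with the following properties.*

*(a) If $m\ge m_0\log(1/\epsilon)$ and $b=dK$, then $h$ is $\epsilon$-accurate and $N\le Cm^{(n+1)^2}$. In particular,*
$$N=\mathcal O\big(\log^{(n+1)^2}(1/\epsilon)\big)$$
*samples suffice.*

*(b) If $f$ is semialgebraic and $m\ge m_0$ is fixed, there is a $b_0$ such that $h$ is $\epsilon$-accurate whenever $b\ge b_0\log(1/\epsilon)$. In particular, $N=\mathcal O(\log(1/\epsilon))$ samples suffice.*

*With the smallest such $m$ in (a) or $b$ in (b), the memory, the online evaluation time, and the offline time outside the solver are polynomial in $\log(1/\epsilon)$.*

*Proof.* **Part 1: Parameters.** We claim that
$$|P|\le\eta\ \text{ on }\textstyle\bigcup_j\Sigma_j,\qquad 2^{-b}\le w/m. \tag{3.5}$$
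In case (a), (3.2) gives $\log(1/\eta)\le CK\log(1/\epsilon)/m\le cK$ for large $m_0$. The first inequality follows from (3.3). Moreover, $w/m\ge2^{-K}/(CK)\ge2^{-dK}$.

In case (b), $D$ is bounded, so $\eta$ and $w/m$ exceed a fixed power of $\epsilon$. For large $b_0$, both inequalities follow, the first from the last statement of Proposition 1.

**Part 2: The stored labels are correct.** By (3.5), a component of $\Omega$ misses $\Sigma_j$ and has a constant label. The Lipschitz bound gives $|P|>\eta$ on the convex hull of $W\cup\{z\}$. Hence, $W$ has the same label.

An answer in $W$ can differ from this label only within $2^{-b}\le w/m$ of $\partial A_j$. The intersections of $\partial A_j$ with arbitrary cubes, rescaled to the unit cube, form a tame family. Applying (T2) to the threefold enlargement of $W$ shows that at most $Cm^{d-1}$ of the $m^d$ centers are affected. For $m>2C$, the majority is correct.

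**Part 3: Accuracy.** Regard $P$ as a polynomial in $x$ whose coefficients are polynomials in $y$. Lemma 1 gives $\|P(x^*,\cdot)\|_1\ge(s/11)^{nD}$. A second application shows that every selected $y$ satisfies
$$|P(x^*,y)|\ge(\epsilon/44)^{dD}>2\eta,$$
since $dD\ge2$. Thus, $(x^*,y)\in\Omega$, and Algorithm 2 is well defined.

Suppose that $(x^*,y)$ has label 1. Then one of its neighborhoods contains no interior point of $A_j^c$. If $f_j\le y$ on a nonempty open set $V$ close to $x^*$, then $V\times(y,\infty)\subset A_j^c$ would supply such a point. Hence, $f_j>y$ near $x^*$ outside a nowhere dense set. In the same way, label 0 gives $f_j<y$ near $x^*$ outside a nowhere dense set.

Each iteration shortens $[y_-,y_+]$ to at most $2/3$ of its length, so only $\mathcal O(n_u\log(1/\epsilon))$ labels are read. A finite union of nowhere dense sets is nowhere dense. Therefore, there are points $x'$ arbitrarily close to $x^*$ for which every $f_j(x')$ lies in its final interval. For such a point, $\|x-x'\|\le\epsilon$ and $\|h(x)-f(x')\|\le3s/2<\epsilon$, which is (1.1).

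**Part 4: Cost.** The grid costs $CK^d$ samples and the bisections cost $bT$. By (T5) and (3.2), the labels cost $CD^dm^d\le CK^d$. Altogether,
$$N\le CbK^{d-1}.$$
This is $\mathcal O(m^{d^2})$ in case (a) and $\mathcal O(b)$ in case (b).

The recorded points have $\mathcal O(b)$ bits, and so has $\eta$ by (3.5). Exact linear algebra and (T5) therefore take time polynomial in $K$ and $b$. Algorithm 2 evaluates $P$ and the component descriptions at polynomially many rational points of polynomial bit size. ∎

**Remark 1.** If $f$ is continuous, it is Hölder continuous with some exponent $\alpha\in(0,1]$. Then (1.1) gives $\sup_{\mathcal X}\|f-h\|\le C\epsilon^\alpha$. Replacing $\epsilon$ by a fixed power of itself, the rates of Theorem 1 hold for the uniform error.

**Remark 2.** The choice $m=\lceil\omega(\epsilon)\log(1/\epsilon)\rceil$, with $\omega(\epsilon)\to\infty$ arbitrarily slowly, uses no information on $f$. It is correct for every tame $f$ and all sufficiently small $\epsilon$.

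# 4 Application to MPC

We now pass from function approximation to control of the system $x_{t+1}=g(x_t,u_t)$, with inputs in $[0,1]^{n_u}$.

## 4.1 Closed-loop Guarantees

**Assumption 2.** The MPC problem has a finite horizon and its decision variables range over a compact box. Its dynamics, costs and constraints are built by composition, maxima and minima from functions that are analytic near compact boxes.

Let $\mathcal X_f\subseteq\mathcal X$ be the feasible set. On $\mathcal X_f$, let $f(x)$ be the first input of the lexicographically smallest global minimizer, and let $f=0$ elsewhere. Feasibility, optimality and lexicographic minimality can be written with quantifiers. Thus, $f$ is tame, and it is semialgebraic for polynomial data. The algorithm does not need to know $\mathcal X_f$.

**Assumption 3.** The map $g$ is $L$-Lipschitz in $(x,u)$. The MPC is robust to additive disturbances of size $\bar v$, that is, $g(x,f(x))+v\in\mathcal X_f$ for all $x\in\mathcal X_f$ and $\|v\|\le\bar v$.

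**Corollary 1.** *Let Assumptions 1–3 hold, let $(L+1)\epsilon\le\bar v$, and take $h$ from Theorem 1. If the closed $\epsilon$-ball around $x_0$ lies in $\mathcal X_f$, then the closed loop $x_{t+1}=g(x_t,h(x_t))$ stays in $\mathcal X_f$. Its states and inputs remain, for all time, within $\epsilon$ of those of a trajectory*
$$x'_{t+1}=g(x'_t,f(x'_t))+v_t,\qquad\|v_t\|\le(L+1)\epsilon .$$

*Proof.* Suppose that the $\epsilon$-ball around $x_t$ lies in $\mathcal X_f$, and take $x'_t$ from (1.1). Then $x'_t\in\mathcal X_f$ and $\|x_{t+1}-g(x'_t,f(x'_t))\|\le L\epsilon$. By Assumption 3, the $\epsilon$-ball around $x_{t+1}$ lies in $\mathcal X_f$. The bound on $v_t$ follows from $\|x'_{t+1}-x_{t+1}\|\le\epsilon$. ∎

Consequently, any input-to-state stability estimate for the robust MPC holds for $h$ with disturbance level $(L+1)\epsilon$, up to a shift of the states by $\epsilon$.

## 4.2 Lower Bounds

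**Theorem 2.** *Consider a deterministic algorithm that receives $\epsilon$ and exact samples.*

*(a) If it uses $o(\log^n(1/\epsilon))$ samples on every analytic law, then on some analytic law it fails to be $\epsilon$-accurate along a sequence $\epsilon\to0$.*

*(b) Let $f_a$ be the law of $\min_{u\in[0,1]}u(a-x_1)$ and let $\epsilon<1/2$. The parameters $a\in(0,1)$ for which the algorithm is $\epsilon$-accurate with at most $N$ samples have outer measure at most $2^{N+1}\epsilon$.*

*Proof.* **Part 1:** Every analytic $f$ with values in $[0,1]$ is the law of $\min_u(u-f(x))^2$. Start with $f_0=1/2$ and $Y_0=\emptyset$. Given a polynomial $f_{i-1}$, run the algorithm on it with a small $\epsilon_i$, and add the sampled points to $Y_{i-1}$ to form $Y_i$.

Since $|Y_i|=o(\log^n(1/\epsilon_i))$, some polynomial $\pi_i$ of degree $o(\log(1/\epsilon_i))$ vanishes on $Y_i$ and has $\sup_{\mathcal X}|\pi_i|=8\epsilon_i$. By Lemma 1, $|\pi_i|\le\epsilon_i^{1-o(1)}$ on the polydisc of radius 2. Choose $\epsilon_i$ so small that this is at most $2^{-i-1}/n$ and, for $i>1$, that $\epsilon_i\le\epsilon_{i-1}/100$.

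The algorithm returns the same output for $f_{i-1}$ and $f_{i-1}+\pi_i$. One of the two is at uniform distance at least $4\epsilon_i$ from that output; call it $f_i$.

The limit $f$ is analytic, has values in $[0,1]$, and is 1-Lipschitz by Cauchy's estimate. It agrees with $f_{i-1}$ on $Y_i$ and is within $\epsilon_i$ of $f_i$. The output at accuracy $\epsilon_i$ thus has uniform error at least $3\epsilon_i$, whereas (1.1) allows at most $2\epsilon_i$.

**Part 2:** The law $f_a$ is the indicator of $\{x_1>a\}$. Each sample gives one bit, so runs with at most $N$ samples produce at most $2^N$ outputs. An $\epsilon$-accurate output is below $1/2$ for $x_1<a-\epsilon$ and above $1/2$ for $x_1>a+\epsilon$. The parameters served by one output therefore lie in an interval of length $2\epsilon$. ∎

# 5 Adaptive Partitioning with Neighbor Tests

Algorithm 1 needs high-precision solves. In this chapter, we return to the localized setting of [1], where precision proportional to $\epsilon$ is enough. Here, $f$ is scalar, continuous and tame.

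## 5.1 Failure of Independent Sub-domains

Consider the one-step MPC with dynamics $x^+=(x_1,x_2+u)$, input $u\in[0,1]$, and cost $(u-1)^2$. Impose the two constraints $x_2^+-a_2\pm(x_1^+-a_1)\le0$ softly, with linear penalty weight 4. Its law is
$$f(x)=\max\{0,\ a_2-x_2-|x_1-a_1|\}. \tag{5.1}$$

**Proposition 2.** *For almost every $a\in(0,1)^2$, the following holds. For any Matérn or squared-exponential kernel, any fixed hyperparameters, and any initial dyadic partition, there is an $e_0>0$ such that every output of ALKIA-X [1, Algorithm 10] on (5.1) has uniform error at least $e_0$, whatever the requested accuracy.*

*Proof.* For almost every $a$, the sequence $2^ia\bmod1$ is dense in the unit square, since the doubling map is ergodic. Let the first acceptance test on a sub-domain use $\mu$ grid intervals per axis. There are arbitrarily small dyadic squares $Q$ in which $a$ has relative position in
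$$\Big(\frac1{4\mu},\frac3{4\mu}\Big)\times\Big(0,\frac1{4\mu}\Big).$$
Fix one that is finer than the initial partition. The part of $Q$ where $f>0$ lies strictly between two grid columns, so all samples vanish. The extrapolated norm then equals the constant $C_\Gamma$ of [1, (5.8)], which is below the tolerance. Hence, $Q$ is accepted whenever it is reached.

The final sub-domain containing $a$ is thus $Q$ or one of its ancestors. This leaves finitely many possible approximants near $a$, independently of the tolerance. Each is smooth at $a$, because $a$ lies on no grid line. Since $f$ is not smooth at $a$, each has a positive error. ∎

This is consistent with [1, Theorem 4], whose hypotheses fail for (5.1). Overlapping the sub-domains is not a sufficient remedy. For $f=\max\{0,x_2(x_1^2-x_2)\}$, any fixed sampling pattern sees only zeros on a small enough square at the origin.

## 5.2 Pseudo Algorithm

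Fix $k\ge1$. In the rest of this chapter, polynomials have total degree less than $k$, and $E(Y)$ is the error of best uniform polynomial approximation of $f$ on $Y$.

For a dyadic cube $Q$, let $Q^+$ be the union of all dyadic cubes in $\mathcal X$ of the same size that touch $Q$. Two dyadic cubes are *neighbors* if their sides differ by a factor of at most 2 and their distance is at most the smaller side.

**Algorithm 3** Partitioning with neighbor tests

**Require:** $\epsilon\in(0,1]$, an integer $S$, and samples with absolute error at most $t=\epsilon/S$

1. To *test* $Q$, sample $Q^+$ on the grid of spacing $\operatorname{side}(Q)/S$. The cube passes if a polynomial $p_Q$ fits these samples within $2t$.
2. Test all dyadic cubes of side at least $1/S$.
3. Whenever a cube fails, mark it and all its ancestors, and test its untested neighbors. Also test all untested children of marked cubes. Repeat until no test is pending.
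4. Return $h=p_Q$ on each maximal unmarked cube $Q$.

## 5.3 Theoretical Analysis

We need two further published results.

**(T6) Preparation [21].** For a tame family of positive functions on intervals, each interval splits into boundedly many points and subintervals on which the function is within a factor 2 of some $a|v-\theta|^\alpha$. The exponents $\alpha$ come from a fixed finite set.

**(T7) Volumes [22].** If a tame family of sets indexed by $t>0$ has finite volumes, then, as $t\to0$, these are eventually zero or asymptotic to $ct^\alpha|\log t|^l$ for some $c>0$, $\alpha$ and $l$.

Fix an integer $q$. A cube $R\subseteq\mathcal X$ is *$t$-flat* if there is a polynomial $p$, called a *witness*, such that each of the $q^n$ equal subcubes of $R$ contains a point with $|f-p|\le t$. Otherwise, $R$ is *$t$-rough*. These are tame conditions on $(t,R)$.

**Lemma 3.** *There are $q$ and $C_0$ such that, for every $t>0$ and every cube $Q\subseteq\mathcal X$, the following holds. If all cubes in $Q$ are $t$-flat, then $|f-p|\le C_0t$ on $Q$ for every witness $p$ of $Q$.*

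*Proof.* **Part 1:** Let $p$ be a witness of $R$. By (T2), the relative boundary of $\{x\in R:|f-p|\le t\}$ meets at most $Cq^{n-1}$ subcubes, uniformly in $R$, $p$ and $t$. All other subcubes lie in this set. Fix $q$ so large that the set fills at least a fraction $1-2^{-n-2}$ of $R$.

Let $R'\subseteq R$ have at least half the side of $R$, and let $p'$ be a witness of $R'$. Then $|p-p'|\le2t$ on at least half of $R'$. The Remez inequality [23] gives $|p-p'|\le C_1t$ on $R$, with $C_1$ depending only on $n$ and $k$.

**Part 2:** Fix $x\in Q$. For $r\in(0,1]$, select a witness $p_r$ of the cube $x+r(Q-x)$, tamely in all parameters, and put $G(r)=|p_r(x)-f(x)|/t$. Part 1 gives $|G(r)-G(r/2)|\le C_1$. For small $r$, the constant $f(x)$ is also a witness, so $G(r)\le C_1$.

Suppose that $G(1)>C_1$. On the interval $J=(C_1,G(1))$, define
$$\varrho(v)=\inf\{r:G(r)\ge v\}>0.$$
If $r<2\varrho(v)$, then $G(r)<v+C_1$. Hence, $\varrho(v+C_1)\ge2\varrho(v)$ whenever both arguments lie in $J$.

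The functions $\varrho$ form a tame family. Take the longest piece in (T6), split it at $\theta$ if necessary, and keep the middle third of the longer part. On this interval, whose length is at least $|J|/C$, the function $\varrho$ varies by a bounded factor. This is compatible with exponential growth only if $|J|\le C$. Thus, $G(1)$ is uniformly bounded. By Part 1, the bound transfers to any witness of $Q$. ∎

**Lemma 4.** *There are $t_0,r_0>0$ such that, for $0<t\le t_0$, every $t$-rough cube can be deformed continuously through $t$-rough cubes into a cube of side at least $r_0$.*

*Proof.* Decompose $\{(t,R):t>0,\ R\text{ is }t\text{-rough}\}$ into cylindrical cells, with $t$ as first coordinate. Their projections to the $t$-axis are finitely many points and open intervals. Choose $t_0$ below all these points and all positive endpoints.

A cell that contains a point with $t\le t_0$ projects onto an interval containing $(0,t_0]$. It is homeomorphic to the product of this interval with a path-connected fiber, by a map that preserves $t$. Fix one base point at level $t_0$ in each such cell, and let $r_0$ be the smallest side among the base points.

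Within the cell, first increase $t$ to $t_0$ and then move to the base point. All cubes on this path are $t$-rough, because roughness at a higher level implies roughness at a lower one. ∎

Write $B(x,r)=\{x'\in\mathcal X:\|x-x'\|\le r\}$. Let $N_f(\epsilon)$ be the least number of sets $B(x_i,r_i)$ that cover $\mathcal X$ and satisfy $E(B(x_i,2r_i))\le\epsilon$. This is the size of the best overlapping local approximation.

**Theorem 3.** *Let $f$ be continuous and tame. There is an $S_0$ such that, for every fixed $S\ge S_0$ and all $\epsilon\in(0,1]$, Algorithm 3 terminates with*
$$\sup_{\mathcal X}|f-h|\le\epsilon,\qquad N\le C\,N_f(\epsilon),$$
*where $C$ depends only on $f$, $k$ and $S$.*

*Proof.* Take $S_0\ge\max\{2q,\,3/t_0,\,1/r_0,\,3C_0\}$.

**Part 1: Termination.** A failed cube satisfies $E(Q^+)>t$, and so do its ancestors. By uniform continuity, there are only finitely many such dyadic cubes.

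**Part 2: Accuracy.** Call a dyadic cube $Q$ a *companion* of a cube $R\subseteq\mathcal X$ if they meet and $\operatorname{side}(R)\le\operatorname{side}(Q)\le2\operatorname{side}(R)$. Then $R\subseteq Q^+$, and each of the $q^n$ subcubes of $R$ contains a sample of the test of $Q$. If $Q$ passes, $p_Q$ therefore witnesses that $R$ is $3t$-flat. Thus, every tested companion of a $3t$-rough cube fails. Any two companions of $R$ are neighbors, so for such a cube either all companions are tested or none is.

Follow a path from Lemma 4 at level $3t$. Only finitely many dyadic cubes occur as companions, each on a closed set of path parameters. The parameters with a tested companion and those with an untested companion thus form disjoint closed sets that cover the path. The companions at its end are tested in step 2. By connectedness, all companions along the path are tested, and they fail.

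Let $Q$ be a maximal unmarked cube. It has been tested and has passed. A $3t$-rough cube in $Q$ would have a companion contained in $Q$, whose failure would mark $Q$. So all cubes in $Q$ are $3t$-flat, and Lemma 3 gives $|f-p_Q|\le3C_0t\le\epsilon$ on $Q$.

**Part 3: Samples.** Define
$$I(t)=\int_{\mathcal X}\int_0^4\mathbf 1\{E(B(x,r))>t\}\,r^{-n-1}\,dr\,dx,$$
which is finite by uniform continuity. For a marked cube $Q$ of side $w$, the indicator equals 1 on $Q\times[2w,4w]$. These regions overlap only in null sets, and each contributes the same positive constant. Every tested cube is initial, or is a neighbor or child of a marked cube. Hence, $N\le C(1+I(\epsilon/S))$.

The integral $I(t)$ is the volume of a member of a tame family. By (T7), $I(\epsilon/S)\le C(1+I(\epsilon))$.

Finally, take a cover realizing $N_f(\epsilon)$. At level $\epsilon$, the indicator vanishes for $x\in B(x_i,r_i)$ and $r\le r_i$. Each member of the cover thus contributes at most $2^n$ to $I(\epsilon)$, and $I(\epsilon)\le2^nN_f(\epsilon)$. ∎

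# 6 Summary and Outlook

Analytic problem data are enough to approximate a nonlinear MPC automatically, with deterministic closed-loop guarantees and polylogarithmically many solver calls. No continuity, Lipschitz constant or RKHS norm is needed. For polynomial data, the optimal order is $\log(1/\epsilon)$. For continuous laws, a simple partitioning scheme is also reliable, provided that neighboring sub-domains exchange their test results.

The results describe the dependence on $\epsilon$ for a fixed MPC. The constants and the thresholds $m_0$, $b_0$ and $S_0$ are not explicit and may grow quickly with the dimension and the horizon. Theorem 1(a) asks for $\mathcal O(\log^{n+1}(1/\epsilon))$ bits of solver precision, and we make no claim that Algorithm 1 is competitive at moderate accuracy. Two questions remain open: which exponent between $n$ and $(n+1)^2$ is optimal, and whether polylogarithmically many solves of precision comparable to $\epsilon$ suffice.

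# Bibliography

[1] A. Tokmak, "Approximate model predictive control with kernel-based methods," Master thesis, RWTH Aachen and ETH Zurich, 2022.

[2] A. Tokmak, C. Fiedler, M. N. Zeilinger, S. Trimpe, and J. Köhler, "Automatic nonlinear MPC approximation with closed-loop guarantees," *IEEE Trans. Automat. Control*, 2025, arXiv:2312.10199.

[3] M. Hertneck, J. Köhler, S. Trimpe, and F. Allgöwer, "Learning an approximate model predictive controller with guarantees," *IEEE Control Syst. Lett.*, 2018.

[4] T. Wenzel, A. Tokmak, and C. Fiedler, "Reliable sampling-based RKHS norm estimation via superconvergence," arXiv:2605.20091, 2026.

[5] M. Canale, L. Fagiano, and M. Milanese, "Set membership approximation theory for fast implementation of model predictive control laws," *Automatica*, 2009.

[6] A. Castellano, S. Pan, and E. Mallada, "Data-driven acceleration of MPC with guarantees," arXiv:2511.13588, 2025.

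[7] X. Li and K. You, "ReLU networks for model predictive control: Network complexity and performance guarantees," arXiv:2601.16764, 2026.

[8] I. A. Fotiou, P. Rostalski, P. A. Parrilo, and M. Morari, "Parametric optimization and optimal control using algebraic geometry methods," *Int. J. Control*, 2006.

[9] L. Plaskota, G. W. Wasilkowski, and Y. Zhao, "The power of adaption for approximating functions with singularities," *Math. Comp.*, 2008.

[10] R. M. Castro and R. D. Nowak, "Minimax bounds for active learning," *IEEE Trans. Inform. Theory*, 2008.

[11] S.-C. T. Choi, Y. Ding, F. J. Hickernell, and X. Tong, "Local adaption for approximation and minimization of univariate functions," *J. Complexity*, 2017.

[12] T. Dokken, "Approximate implicitization," in *Mathematical Methods for Curves and Surfaces*, 2001.

[13] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre, "Semi-algebraic approximation using Christoffel–Darboux kernel," *Constr. Approx.*, 2021.

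[14] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, 1989.

[15] G. Binyamini and D. Novikov, "Complex cellular structures," *Ann. of Math.*, 2019.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[18] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, 1988.

[19] M. Klimek, *Pluripotential Theory*. Oxford University Press, 1991.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[21] L. van den Dries and P. Speissegger, "O-minimal preparation theorems," in *Model Theory and Applications*, 2002.

[22] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, 2000.

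[23] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, 1973.
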